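\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\begin{document}
\title{Backlog and Energy Debt of Greedy Link Scheduling inside the Local Pooling Region: PSPACE-Hardness under Synchronized Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Local Pooling Factor (LPF) of a wireless network is a fraction of the stability region that greedy link schedulers are guaranteed to support, with or without average power constraints. We show that this guarantee implies no polynomial bound on backlog, however light the load. For every $\delta>0$ we construct networks with $n$ links, loaded to at most a fraction $\delta$ of the guaranteed region, and initial states with queues of constant size. The Greedy Energy Constrained Scheduler (GECS) drives their backlog above $2^{n^c}$ and keeps it there forever, where $c>0$ depends only on $\delta$. The energy debt of a link reaches the same size infinitely often. The arrivals are equal at all links, and may be constant or i.i.d.\ within a narrow interval. Moreover, it is PSPACE-hard to distinguish these instances from instances in which all queues stay below a constant. With synchronized Bernoulli arrivals, the large backlog occurs with probability at least $1/2$ and lasts for $2^{2^{n^c}}$ slots. The backlog results also hold for Greedy Maximal Scheduling.
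\end{abstract}

\section{Introduction}

Optimal link scheduling and power control require a maximum weight independent set in every time slot \cite{Tass,Neely}. Greedy schedulers avoid this computation, and their throughput is described by one graph parameter, the Local Pooling Factor (LPF) $\sigma^*$. Greedy Maximal Scheduling (GMS), also called Longest Queue First, stabilizes a fraction $\sigma^*$ of the stability region \cite{Dimakis,Joo}. Sridharan and Koksal \cite{SK} extended this guarantee to average power constraints with their Greedy Energy Constrained Scheduler (GECS). They proposed it as a step toward describing the whole performance of a cross-layer scheme by a single parameter.

Stability alone does not make the case for a greedy scheduler, since randomized search attains the entire stability region at linear cost per slot \cite{Tass98}. One also expects the queues to be short. Power constraints add a second concern: a link can meet its budget in the long run and still overdraw it by more than its battery holds. The known LPF guarantees come from fluid limits and give no explicit bound on either quantity. It is natural to ask whether polynomial bounds hold when the traffic is smooth and lies well inside the guaranteed region. Failing that, one would hope for another tractable parameter that predicts the size of the queues.

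We answer both questions in the negative. Fix any $\delta>0$. From a quantified Boolean formula we build, in polynomial time, a network with $n$ links and an initial state with queues of constant size. All links receive the same arrivals, which are constant or nearly constant, and the load is at most a fraction $\delta$ of what the LPF guarantees. If the formula is false, all real and virtual queues stay below a constant. If it is true, the backlog eventually stays above $2^{n^c}$, and one link repeatedly overdraws its energy budget by a similar amount. A fixed periodic schedule keeps every queue below a constant in both cases. The traffic plays no part in steering the network. All timing and feedback are produced by the greedy rule itself.

The LPF has been determined or bounded for many classes of graphs \cite{Joo,Birand,LBX}. Delay bounds for maximal and greedy schedulers appear in \cite{NeelyDelay,BX}. The usual quadratic drift argument works in a region scaled by the interference degree, which can be much smaller than the region given by the LPF. Shah, Tse and Tsitsiklis \cite{STT} showed, under a complexity assumption, that no efficient policy has short queues on all graphs even at a small fraction of capacity. Their load is not measured against the LPF. Adversarial inputs can force exponential queues under Max-Weight \cite{AZ}, and linear backlog for the greedy rule in the variable-processor cup game \cite{KW}. Gamarnik and Katz \cite{GK} embedded computation in multiclass networks with routing to prove that stability is undecidable. Our networks are single-hop and are known in advance to be stable.

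We use three known ideas. The first is the period-three greedy schedule of the six-cycle \cite{Dimakis,Joo}. The second is the poor greedy schedule on a complete bipartite graph minus a perfect matching (see \cite{LBX}). The third is that a greedy independent set evaluates NOR gates, which goes back to Cook \cite{Cook}. The main new step is to sustain the period-three schedule forever on a finite path, far above the level of empty queues, without losing the good LPF of the path.

Section II gives the system model, Section III describes the network, and Section IV states the results. The proofs are in the appendices.

\section{System Model}

We consider $n$ links with single-hop traffic and static channels. Two links are \emph{adjacent} if they interfere, and a schedule is a set of pairwise non-adjacent links. A link that transmits in slot $t$ has service $S_l(t)=1$ and uses power $P_l(t)=1$. Otherwise both are zero. Traffic is divisible. As in \cite{Neely,SK}, a link with average power constraint $P^{av}_l$ has a virtual queue $U_l$, and
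\begin{align*}
Q_l(t+1)&=[Q_l(t)-S_l(t)]^++A_l(t),\\
U_l(t+1)&=[U_l(t)-P_l^{av}]^++P_l(t),\qquad U_l(0)=0 .
\end{align*}
A link with no power constraint keeps $U_l=0$. The \emph{backlog} is $\max_lQ_l(t)$. We call $U_l$ the \emph{energy debt}, since over some interval ending at $t$ the link has exceeded its budget by at least $U_l(t)-1$. Let $\Lambda_{P^{av}}$ be the set of rate vectors that can be supported by time sharing within the power constraints.

GECS \cite{SK} scans the links in decreasing order of the priority $Q_l^2+U_l^2$, and selects each link that has no previously selected neighbor. A selected link chooses $P_l\in\{0,1\}$ to maximize $(Q_l-U_l)P_l$. Ties may be broken in any way. Without power constraints GECS is GMS. We identify its schedules by the following fact, which follows by induction along the scan.

\begin{lem}\label{lem:greedy}
Say that a link \emph{blocks} each neighbor of strictly lower priority. If $M$ is a schedule and every link outside $M$ is blocked by a link of $M$, then GECS selects exactly $M$.
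\end{lem}

Arrivals are \emph{synchronized} if $A_l(t)=A(t)$ for all $l$. In that case, fix a constant $\Phi(0)$ and put
\[
\Phi(t)=\Phi(0)+\sum_{s<t}A(s),\qquad y_l(t)=\Phi(t)-Q_l(t).
\]
We call $y_l$ the \emph{key} of link $l$. Among links with no power constraint, a smaller key means a higher priority. Arrivals do not change keys. A service increases the key by exactly one, provided that $Q_l\ge1$.

\section{The Network}\label{sec:net}

The following example shows the effect that we exploit.

\begin{example}
Place links at all integers, with consecutive links adjacent. Give link $j$ the key $(j\bmod 3)/3$ and a long queue. GMS serves the three residue classes in turn, so each link gets rate $1/3$ although $1/2$ is possible. A finite path, however, has LPF one. Its last link lacks a neighbor, is served too often, and falls behind in queue length. The pattern then unravels from the end.
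\end{example}

We stop the unraveling by letting the queue lengths decrease in steps toward the ends of the path. Next to a step, a link must be blocked by an auxiliary link, which thereby runs down its own queue. We move each step along the path, so that every auxiliary link has time to recover. The farther a step lies below the longest queues, the more an auxiliary link can spend there, so the steps can grow geometrically. At the ends, the missing neighbor is replaced by links that take turns filling up from nearly empty queues. A circuit made of further links times these operations. Nesting $d$ levels of paths turns the ratio $2/3$ of the example into $(2/3)^d$.

\subsection{Constants and frames}

Choose $d\ge1$ with $(2/3)^d<\delta/4$, and then an integer $m$ that is sufficiently large in terms of $d$. Put
\begin{gather*}
K=m^2,\quad F=3^dK+d2^d+6,\quad \lambda=\frac{2}{2F+1},\quad \xi=\frac1{6F^4},\\
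V=3^{d-1}K,\quad W=KF^3,\quad r=3F+3,\quad \beta=d2^d+1,\quad D_0=F^{10}.
\end{gather*}
These depend only on $\delta$. The size parameter is an integer $N$, and $D_1=D_0+20\cdot2^N$. Define
\[
h_0=W,\qquad g_s=\lfloor h_s/W\rfloor,\qquad h_{s+1}=h_s+g_s .
\]
Let $S$ be the least index with $h_S\ge KD_1$. Then $S=O(N)$.

Time will divide into \emph{frames} $f=0,1,\dots$. A \emph{short} frame has slots $\theta=0,\dots,F-1$, in this order:
\begin{itemize}
\item five control slots $0,\dots,4$;
\item $d2^d$ \emph{spare} slots $(q,\pi)$, with $1\le q\le d$ and $\pi\in\{0,1\}^d$;
\item $3^dK$ \emph{rotation} slots $(i,p)$ in lexicographic order, with $0\le i<K$ and $p\in\{0,1,2\}^d$;
\item the slot $F-1$.
\end{itemize}
A \emph{long} frame has one additional slot at its end. Spare and rotation slots are \emph{work} slots. We write $\theta(i,p)$ for the number of slot $(i,p)$.

\subsection{Cells and modules}

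A \emph{cell} consists of $K$ pairs of links, numbered $0,\dots,K-1$ and divided into $m$ groups of $m$ pairs. Each pair has a left and a right link. Two links of a cell are adjacent unless they form a pair, or lie on the same side in the same group. Thus every link outside a given pair is adjacent to a link of that pair.

Cells are arranged in nested \emph{modules}. There is one module of level $0$, and the modules of level $d$ are the cells. A module of level $q<d$ is the disjoint union of a \emph{row} of modules of level $q+1$. Every link of a module is adjacent to every link of the next module in its row.

A row has a segment of \emph{central} modules and an \emph{arm} on each side. Going outward, an arm consists of:
\begin{itemize}
\item $2F^4$ \emph{ramp} modules;
\item \emph{stages} $s=0,\dots,S-1$, each with $r+1$ modules in positions $0,\dots,r$;
\item one \emph{end} module.
\end{itemize}
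Number the modules of each row consecutively. A cell then has a vector of $d$ numbers. This vector modulo $3$ is its \emph{residue}, and modulo $2$ is its \emph{parity}. Adjacent cells differ in both.

A module is \emph{mobile} if it is contained in, or equal to, a stage module or an end module. A cell that is not mobile is \emph{static}. A \emph{core} cell is one whose modules at levels $1,\dots,d$ are all central. Central segments have three modules, except that the segments of core cells are made as long as is needed below. This does not affect the number of mobile modules, which is $O(N^d)$.

\subsection{Auxiliary links}

Every slot $\theta\le F-1$ other than a rotation slot has a \emph{pause link} $z_\theta$, and these links form a clique. The links listed below are \emph{open} in certain slots and \emph{closed} in the other slots $\theta\le F-1$. A link that is closed in slot $\theta$ is made adjacent to a \emph{timer} for that slot. For a non-rotation slot the timer is $z_\theta$. For the rotation slot $(i,p)$ it is pair $i$ of a core cell of residue $p$.
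\begin{enumerate}
\item Static cells are open in the rotation slots. Mobile cells are open in the work slots.
\item Each end module has $20F^2+1$ \emph{buckets}. A bucket is a single link, adjacent to the whole module and open in the work slots.
\item Each mobile module and each bucket has a \emph{guard}. This is a clique of $\beta$ links, adjacent to the whole module or to the bucket, and open in the work slots.
\item The \emph{probe} is a single link, open in slots $1$, $5$ and $6$.
\item The link $e$ is open in the work slots. It has $P^{av}_e=1/2$, and is the only link with a power constraint.
\item The links $x_1,x_2$ are adjacent. Link $x_1$ is open in slots $1$ and $F-1$, and $x_2$ is open in slot $2$.
\item A \emph{latch} is a clique of two links, open in two slots. The latches and their remaining adjacencies are specified in Appendix~\ref{app:circuit}.
\end{enumerate}
Each latch, the probe, and the clique $\{x_1,x_2\}$ takes its timers from its own $3^d$ core cells. Finally, one more pause link $z^*$ is adjacent to every link except $z_{F-1}$ and $x_2$. There are no other adjacencies.

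\section{Performance Characterization}

\begin{defn}[\cite{Joo}]
For a nonempty set $L$ of links, let $\mathcal M_L$ be the set of indicator vectors of the maximal schedules within $L$. The LPF $\sigma^*$ is the supremum of those $\sigma$ for which there are no $L$ and no $\vec\mu,\vec\nu$ in the convex hull of $\mathcal M_L$ with $\sigma\mu_l>\nu_l$ for all $l\in L$.
\end{defn}

The guarantee of \cite{SK} is stability inside $\sigma^*\Lambda_{P^{av}}$. Our main result concerns a small fraction of this region.

\begin{thm}\label{thm:main}
For every $\delta>0$ there are constants $\lambda,\xi,c,C>0$ and a polynomial-time algorithm with the following property. Given a quantified Boolean formula $\psi$, the algorithm outputs a network with $n\ge|\psi|$ links and initial queue lengths at most $C$, such that
\begin{equation}\label{eq:load}
(1+\xi)\lambda\vec 1\in\delta\,\sigma^*\Lambda_{P^{av}} .
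\end{equation}
Run GECS from this state, with any tie-breaking and any synchronized arrivals satisfying $|A(t)-\lambda|\le\xi\lambda$ for all $t$.
\begin{enumerate}
\item[(a)] If $\psi$ is false, then $Q_l(t)\le C$ and $U_l(t)\le C$ for all $l$ and $t$.
\item[(b)] If $\psi$ is true, then
\[
\liminf_{t\to\infty}\max_lQ_l(t)\ge2^{n^c}\quad\text{and}\quad\limsup_{t\to\infty}\max_lU_l(t)\ge2^{n^c}.
\]
\end{enumerate}
After the one power-constrained link is deleted, the statements on the load and on $Q$ hold for GMS.
\end{thm}

The theorem covers constant arrivals, and every synchronized i.i.d.\ process with values in the stated interval. Part (b) bounds the long-run average backlog from below, and not only its peak. The congestion is due to the scheduler: cycling through the color classes of Appendix~\ref{app:load} keeps all real and virtual queues below a constant.

\begin{cor}\label{cor:pspace}
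Fix $\delta>0$. Given a network, a rational initial state and a constant rational arrival rate satisfying \eqref{eq:load}, it is PSPACE-complete to distinguish behavior (a) from behavior (b). Approximating the limit superior of the time-average backlog of GECS or GMS within a factor $2^{n^{c'}}$ is PSPACE-hard for some $c'>0$.
\end{cor}

The LPF can be computed in polynomial time with an NP oracle. Unless $\mathrm{P}^{\mathrm{NP}}=\mathrm{PSPACE}$, no quantity of this complexity predicts the backlog within the factor above, even if it may depend on the arrival rate and the initial state.

The construction also tolerates arrivals with large fluctuations for a very long time.

\begin{thm}\label{thm:bern}
For every $\delta>0$ there are $\lambda,c,C>0$ and arbitrarily large networks with $\lambda\vec1\in\delta\sigma^*\Lambda_{P^{av}}$, each with an initial state whose queues are at most $C$, such that the following holds. Let the arrivals be synchronized and i.i.d.\ Bernoulli with mean $\lambda$. With probability at least $1/2$, the backlog of GECS is at least $2^{n^c}$ throughout $2^{2^{n^c}}$ consecutive slots. The same holds for GMS without power constraints.
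\end{thm}

Appendix~\ref{app:load} proves \eqref{eq:load}. Appendix~\ref{app:circuit} embeds an arbitrary sequential circuit in the network, and Appendix~\ref{app:control} gives the program that this circuit runs. Appendix~\ref{app:proof} checks that GECS follows the program and completes the proofs.

\section{Conclusion}

The LPF certifies the stability of greedy scheduling, but no fixed fraction of the certified region guarantees polynomial backlog or energy debt. This holds even for constant arrivals and initial queues of constant size, and predicting the outcome from the network and its initial state is PSPACE-hard.

Our networks are specially built, their LPF is bounded below only by a small constant depending on $\delta$, and the other constants are large. The proof needs a prescribed initial state and synchronized arrivals. It does not cover independent arrivals of nonzero variance at different links, which can break up greedy cycles \cite{Dimakis}. We also do not know whether constant arrivals can produce this behavior when $\sigma^*=1$, or whether some other efficient policy has polynomial backlog inside the LPF region of every graph.

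\appendices

\section{Proof of the Load Bound}\label{app:load}

In this appendix $O(1)$ denotes a bound depending only on $d$. We use two properties of the latches of Appendix~\ref{app:circuit}. First, adjacencies between latches are directed \emph{wires}, and at most two wires enter each latch. Hence every nonempty set of latches contains one that is adjacent to at most four others in the set. Second, apart from latches, cells and pause links, the neighbors of a latch lie in one clique.

Color each link of a cell by the parity of the cell, its group and its side. This is a proper coloring with $2^{d+1}m$ colors. The latches need at most ten further colors, and the remaining links need $O(1)$. So $\chi=2^{d+1}m+O(1)$ colors suffice. Serving the colors in turn respects $P_e^{av}=1/2$, and so $\vec1/\chi\in\Lambda_{P^{av}}$.

We bound the LPF by weights, as in \cite{Dimakis}. For each nonempty $L$ we find $w\ge0$ on $L$ such that
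\begin{equation}\label{eq:w}
1\le w(M)\le\rho:=m/2+O(1)\qquad\text{for every maximal schedule $M$ within $L$.}
\end{equation}
Then $w\cdot\vec\mu/\rho\le1\le w\cdot\vec\nu$ for all $\vec\mu,\vec\nu$ in the convex hull of $\mathcal M_L$, which gives $\sigma^*\ge1/\rho$.

For a cell $Y$ that meets $L$, give a link of $Y\cap L$ weight $1$ if it is adjacent to all other links of $Y\cap L$, and weight $1/2$ otherwise. Every maximal schedule within $Y\cap L$ then has weight between $1$ and $m/2$.

For a module $Y$ that meets $L$, define a set $\mathcal C(Y)$ of cells as follows. If $Y$ is a cell, then $\mathcal C(Y)=\{Y\}$. Otherwise let $Y_1$ be the first module that meets $L$ in the row forming $Y$, and let $Y_2$ be the next module of that row. Put $\mathcal C(Y)=\mathcal C(Y_1)\cup\mathcal C(Y_2)$, omitting the second term if $Y_2$ does not exist or misses $L$. Thus $\mathcal C(Y)$ consists of at most $2^d$ pairwise adjacent cells.

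Let $w_Y$ use the above weights on these cells. Let it also give weight $1$ to each link of $L$ that has a neighbor in one of these cells and is neither a cell link nor a bucket. The latter links are covered by $O(1)$ cliques, so every schedule has weight at most $m/2+O(1)$.

\emph{Claim.} Let $M$ be maximal within $L$. Suppose that $M$ contains no bucket with a neighbor in $Y$, and no link of a cell outside $Y$ that is adjacent to $Y$. Then $w_Y(M)\ge1$.

We may assume that $M$ contains none of the weighted links outside the cells. If $Y$ is a cell, then $M\cap Y$ is maximal within $Y\cap L$, and the claim follows. Otherwise, the hypothesis holds for $Y_2$ when $M$ meets $Y_2$, and for $Y_1$ when it does not. Induction proves the claim.

There are now three cases.
\begin{enumerate}
\item $L$ contains a bucket. Choose one whose end module $Y$ has the largest level. Give weight $1$ to this bucket, its guard and the pause links, and add $w_Y$ if $Y$ meets $L$. A maximal $M$ contains the bucket or one of its neighbors. If that neighbor lies in $Y$, then the claim applies, since $L$ has no bucket of a proper submodule of $Y$.
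\item $L$ contains no bucket but meets a cell. Apply the claim to the module of level $0$.
\item $L$ contains no bucket and meets no cell. Then some link of $L$ has a closed neighborhood in $L$ that is covered by at most eight cliques. Indeed, if $L$ meets a latch, take one adjacent to at most four other latches that meet $L$. If not, take any link, avoiding the pause links if possible. Give this neighborhood weight $1$.
\end{enumerate}
This proves \eqref{eq:w}. As $m\to\infty$ we have $\chi\rho/F\to(2/3)^d<\delta/4$. For large $m$, therefore, $(1+\xi)\lambda<2/F<\delta/(\chi\rho)$, which proves \eqref{eq:load}. \hfill$\square$

\section{Embedding a Circuit}\label{app:circuit}

Consider a sequential circuit made of one-bit registers and NOR gates with at most two inputs. We make it perform one step per frame. Here we specify which of the links involved are to be served, and exhibit a blocker for each of the others. We assume that the timers for slot $\theta$ of frame $f$ are served in that slot and have key $f+\theta/F$. This is part of the induction in Appendix~\ref{app:proof}.

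\subsection{Latches}

A latch has links $a$ and $\bar a$. Its open slots are a \emph{write} slot and a \emph{read} slot. A wire joins a link of a source latch to the link $a$ of a target latch. The two latches share exactly one open slot, which is the write slot of the target.

In the write slot, $a$ is served unless the source of an incoming wire is served, in which case $\bar a$ is served. In the next read slot, the other link is served. There are three types of latch.
\begin{itemize}
\item A \emph{register} has read slot $0$ and write slot $4$. Its value is $1$ if $a$ is served in slot $0$.
\item A \emph{gate} has write slot $0$, with wires from the links $a$ of its inputs. Its read slot is in $\{1,2,3\}$ and differs from those of its inputs. Its value is $1$ if $a$ is served in slot $0$. This is the NOR of its inputs.
\item A \emph{buffer} has a wire from the link $\bar a$ of a gate. Its write slot is the read slot of that gate, and its own read slot is at least $4$. Its link $a$ is served in the read slot exactly when the gate has value $1$.
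\end{itemize}
Each register has a wire from the link $a$ of a buffer with read slot $4$. In the next frame it therefore holds the value of that buffer's gate.

Choose distinct initial keys in $(1-1/F,1)$, increasing in the following order: registers, gates in topological order, buffers, $x_1$, $x_2$, $z^*$. Within a latch put $a$ before $\bar a$. Then add $1$ to one key of each register, to encode its initial value. The initial key of $z_\theta$ is $\theta/F$.

In a closed slot, both links of a latch are blocked by the timer. In a write slot their keys have the same integer part. So $a$ blocks $\bar a$ if it is served, and otherwise $a$ is blocked by a served source. For a register this uses the fact that both keys exceed $f+2-1/F$ at that time. In a read slot, the served link has the smaller integer part and blocks its partner. No two adjacent latch links are served together. At the start of the next frame the keys have the same form, with $f$ increased by one.

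\subsection{Outputs}

For each guard, for the probe and for $e$, and for each work slot $\theta$ in which it is open, add a buffer with read slot $\theta$. Make the link $a$ of this buffer adjacent to the guard or link in question. As long as the buffer has the higher priority, the circuit can block that guard or link in slot $\theta$, or leave it free.

The circuit also chooses the length of the frame. Take two gates with a common value and with read slots $1$ and $2$; double negation lets us arrange this. Join their links $\bar a$ to $x_1$ and $x_2$, respectively.

If the value is $0$, then $x_1$ and $x_2$ are served in slots $1$ and $2$. In slot $F-1$, the schedule $\{z_{F-1},z^*\}$ blocks all other links, and the frame is short.

If the value is $1$, then the gates block $x_1$ and $x_2$ in those slots. The schedule in slot $F-1$ is $\{z_{F-1},x_1\}$, with $x_1$ blocking $z^*$. It is followed by $\{z^*,x_2\}$, with $x_2$ blocking $z_{F-1}$ and $z^*$ blocking the rest. The frame is long. In both cases each of these four links is served once.

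\subsection{Input}

One further latch, the \emph{sensor}, has write slot $1$, read slot $4$, and initial keys $3/2$ for $a$ and $8/5$ for $\bar a$. Its link $a$ is adjacent to the probe and is wired to a register. The probe has initial key $1$.

In slot $1$, whichever of the probe and $a$ is scanned first is served, and $\bar a$ is served if $a$ is not. The register thus reports whether the key of the probe was below $f+3/2$, with either answer possible at equality. By induction, this key is at least $f+1/2$ at the start of frame $f$, and at least $f+3/2$ after slot $1$. So the probe can be blocked in every slot other than slot $1$.

\section{The Control Program}\label{app:control}

In frame $f$, the \emph{depth} of a link is $y_l-f$. An empty queue has depth $\varphi=\Phi-f$. The program maintains an integer $D$, initially $D_0$, and uses
\[
b=\lfloor D/F^3\rfloor,\qquad u=Vb,\qquad E=D/F^4 .
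\]
For large $m$ we have $D/(4F^2)\le u\le D/(3F^2)$, $b\ge F^7$ and $E\le2b/F$. The program keeps the end modules at depth about $D$, and keeps $\varphi$ near $D+2u$. We choose $\Phi(0)$ so that $\varphi=D+2u$ initially.

\subsection{Serving the cells}

The $j$th ramp module of an arm has \emph{shift} $j/(2F)$, and all other modules have shift $0$. Each module also has an integer \emph{lag}, which is $0$ except for stage and end modules.

A cell of residue $p$ has \emph{count} $k$ if both links of its pair $i$ have key
\[
\zeta+\theta(i,p)/F+\lceil(k-i)/K\rceil\qquad(0\le i<K),
\]
where $\zeta$ is the sum of the shifts of the modules containing the cell. To \emph{serve} the cell is to serve pair $k\bmod K$. This pair blocks the rest of the cell, and the count becomes $k+1$. Its key is $\zeta+\kappa(k,p)$, where
\[
\kappa(k,p)=\lfloor k/K\rfloor+\theta(k\bmod K,p)/F .
\]
Two properties of $\kappa$ will be used. It increases by at least $1/F$ at each step in the lexicographic order of $(k,p)$. Also $\kappa(k+W,p)=\kappa(k,p)+F^3$, so a lag of $W$ is equivalent to the shift of the last ramp module.

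At the start of frame $f$, the count of a cell will be $Kf$ plus the sum of the lags of its modules. In each frame a module may \emph{sink}, \emph{rise} or do neither. Cells are served as follows.
\begin{itemize}
\item In spare slot $(q,\pi)$, serve the cells of parity $\pi$ whose module of level $q$ sinks.
\item In rotation slot $(i,p)$, serve the cells of residue $p$, except that for $1\le i\le d$ we omit those whose module of level $i$ rises.
\end{itemize}
No two adjacent cells are served together. Sinking increases the lag by one, and rising decreases it by one.

\subsection{Stages}

The stages of an arm are \emph{started} in order, at the same times in both arms of a row. A started stage $s$ cycles through \emph{phases} $0,\dots,r-1$, each lasting $g_s$ frames:
\begin{itemize}
\item in phase $0$, the modules in positions $1,\dots,r-1$ sink;
\item in phase $j\ge1$, the module in position $j$ rises.
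\end{itemize}
Just before stage $s$ is started, its modules and all modules farther out have lag $h_s$. In its first phase $0$ only, position $r$ and all modules farther out sink as well. The next stage is not started before this phase ends. From then on, position $0$ has lag $h_s$, position $r$ has lag $h_{s+1}$, and the other lags move between these values.

Position $j$ of a started stage is \emph{protected} in phases $j-1$, $j$ and $j+1$ modulo $r$. No other module is protected. The rules give the following property.

\smallskip
(P) \emph{An unprotected module does not rise, and neither do its neighbors in its row. After the spare slots, it has the same lag as each of these neighbors, and their shifts differ by at most $1/(2F)$.}
\smallskip

At the outer end of a ramp, (P) is read with lag $W$ identified with shift $F^3$.

To decide when stages start, we give each module a \emph{base}. The module of level $0$ has base $0$. Any other module has the base of its parent plus:
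\begin{itemize}
\item $K$ times its shift, if it is a central or ramp module;
\item $h_s$, if it belongs to a started stage $s$;
\item otherwise $h_{s'}$, where $s'$ stages of its arm have completed their first phase.
\end{itemize}
To \emph{extend to $D$}, treat the levels $1,\dots,d$ in order. In all rows of the current level, in parallel, start stages one after another until the end modules have base at least $KD$. Going from $D$ to $D+1$ takes at most $d(K+K(D+1)/W)\le D/2$ frames. The choice of $S$ provides enough stages for every $D\le D_1$.

Initially, the stages required by the extension to $D_0$ are already started and are at the beginning of their second cycle. This fixes the initial keys of all cells.

\subsection{Buckets}

Consider an end module of level $q$. A rotation slot $(i,p)$ is \emph{vacant} for it if $p_q$ is the number, modulo $3$, of its missing outer neighbor. There are $V$ vacant slots per frame, and no cell of the module is served in them.

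A bucket is served whenever none of its neighbors is served. It is \emph{idle}, \emph{filling} or \emph{draining}. Of the buckets of an end module, $20F^2$ start empty and are used in cyclic order. Every $b$ frames, beginning at time $0$, the next one begins a turn. It fills for $12u$ frames, drains for $15b$ frames, and becomes idle. A turn uses the values of $u$ and $b$ at its beginning. The remaining bucket starts with queue $20Vu$, drains for the first $21u$ frames, and is idle afterward.

\subsection{Guards}

The links of a guard have distinct initial keys in $(2,3)$. To serve the guard is to serve its link of smallest key, so its links are served cyclically. Its \emph{excess} at the start of frame $f$ is its number of services minus $\beta f$.
\begin{itemize}
\item The guard of a protected module is served in all work slots in which no cell of the module is served.
\item The guard of a filling bucket is served in all work slots. The guard of a draining bucket is served in all non-vacant work slots.
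\item Every other guard is served $\beta-1$ times in the frame if its excess is positive, and $\beta$ times otherwise. The guard of a module uses work slots in which no cell of the module is served, including all such spare slots. The guard of a bucket uses non-vacant work slots.
\end{itemize}
In the first two cases the excess grows by an amount between $0$ and $F$ per frame. It is therefore never negative, and guard links have depth at least $2$. In work slots where a guard is not to be served, the circuit blocks it.

\subsection{Rounds}

Alongside these rules, the program runs in \emph{rounds} with four steps. Short and long frames alternate except in step 3.
\begin{enumerate}
\item For $2D$ frames, let the probe be served in slots $5$ and $6$. It is blocked in these slots during all other steps.
\item Count the number $T$ of frames until the sensor reports the probe.
\item Run $(2F+1)|D+2u-T|$ frames, all long if $T<D+2u$ and all short otherwise.
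\item If a designated \emph{flag} register is set and $D<D_1$, extend to $D+1$. The next round then uses $D+1$.
\end{enumerate}
The link $e$ starts empty. It is blocked for the first $\lfloor D/4\rfloor$ frames of each round, and is selected in all other work slots.

The program stores $O(1)$ integers of $O(N)$ bits for each mobile module, stage and bucket, and a few more for the rounds. It is thus implemented by a sequential circuit that can be built in time polynomial in $N$. We take the segments of core cells long enough to supply timers for this circuit.

\subsection{Estimates}

Call a round \emph{regular} if, for every interval $I$ within the $6FD$ slots that follow its start,
\[
\Big|\sum_{t\in I}A(t)-\lambda|I|\Big|\le E .
\]

\begin{lem}\label{lem:est}
Suppose that the prescribed schedule has been followed so far, and that all rounds begun so far are regular. Then the following hold.
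\begin{enumerate}
\item[(i)] A round lasts between $2D$ and $5D$ frames, and $D+u\le\varphi\le D+3u$.
\item[(ii)] Every cell link has depth at most $D+u/2$. Every link of an end module has depth at least $D-1$.
\item[(iii)] Every bucket has depth at least $D/2$. An idle bucket has queue at most $u/4$. Each end module has a draining bucket with queue greater than $4u$.
\item[(iv)] Every link of a guard has a smaller key than every link of its module or bucket.
\item[(v)] $(Q_e^2+U_e^2)^{1/2}\le D/2$, and $U_e$ reaches $D/20$ in every completed round.
\end{enumerate}
\end{lem}

\begin{proof}
(i) At arrival rate $\lambda$, a long frame increases $\varphi$ by $1/(2F+1)$, and a short frame decreases it by the same amount. Assume inductively that the round starts at a value $\varphi_0$ within $u/4$ of $D+2u$. In steps 1 and 2, $|\varphi-\varphi_0|\le E+2$.

Step 1 offers the probe at least $4D$ services, which exceeds its initial queue plus its arrivals. So it empties, and ends the step with queue at most $E+3$. In step 2 its depth falls by one per frame until it is reported. Hence $|T-\varphi_0|\le2E+10$.

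Apart from the deviation of the arrivals, step 3 moves $\varphi$ steadily by $D+2u-T$. From then until the end of the round, $|\varphi-D-2u|\le3E+15$. Increasing $D$ changes $D+2u$ by at most $1+2V$. Since $3E+2V+16\le u/4$, the induction continues, and $|\varphi-D-2u|\le u$ throughout. The round has at most
\[
2D+(D+3u)+(2F+1)u+D/2\le5D
\]
frames, so it lies within the slots covered by regularity.

(ii) End modules have base at least $KD$, and each lag is at least the corresponding term of the base. This gives the lower bound.

Suppose that a stage is started during the extension to some $D'\le D+1$. Then all modules containing its row have base less than $KD'$. Earlier levels have already been treated, so none of these modules is an end module or belongs to an unstarted stage. Their bases therefore never change again. After the first phase of the new stage, all bases in its row are at most $KD'(1+1/W)$. A row with no started stage adds at most $W$ to the base of its parent. Thus every base is at most $K(D+1)(1+1/W)+dW$.

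Each lag exceeds its term in the base by a factor of at most $1+1/W$. Since $KD\ge dW^2$, every cell link has depth at most $(D+1)(1+4/W)+4\le D+u/2$.

(iii) An idle or draining bucket is served in all $V$ vacant slots of each frame. Once it has emptied, regularity keeps its queue at most $2E+3$ until it fills again. Filling brings the queue to between $11u$ and $13u$. Draining offers $15u$ services, so the bucket empties before it becomes idle. During the first $6b$ frames of draining its queue is at least $5u$. This exceeds four times the current value of $u$, since $b$ changes by at most one during a turn.

Successive buckets begin to drain at most $b+12V\le6b$ frames apart, so these periods leave no gap. The special bucket has queue at least $5u$ for the first $19u$ frames, which covers the initial period, and it also empties before it becomes idle. No bucket has queue above $21Vu\le D/2$, so (i) gives the bound on depth.

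(iv) A guard with excess at most $X$ at the start of a frame has depth at most $X+F+4$ during that frame. A module of stage $s$ is protected for three consecutive phases in each cycle, and unprotected for the other $3F$. The excess of its guard is therefore at most $3Fg_s$, and returns to zero in every cycle. Its links have depth at least
\[
h_s/K-1\ge F^3g_s-1>3Fg_s+F+4 .
\]
The guards of the other mobile modules have excess zero, and those modules have depth at least $F^3-1$.

A turn of a bucket lasts at most $13u$ frames. The excess of its guard returns to zero within $13Fu$ further frames, which is before its next turn. Including the special bucket, this excess never exceeds $21Fu$. The guard has depth below $D/2$, and (iii) applies.

(v) Assume inductively that $Q_e\le E+3$ at the start of the round. When $e$ is unblocked its queue is at least $D/5$, and its queue stays at most $D/3$ throughout the round. To see the latter, note that $e$ transmits only if $Q_e\ge U_e$. After a transmission $U_e\le Q_e+2$, so a nonempty $e$ transmits at least once in every six consecutive slots in which it is selected. This also brings $Q_e$ back to at most $E+3$ by the end of the round. Moreover $U_e\le D/3+1$, which gives the first bound.

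Suppose that $U_e$ stays below $D/20$. Once unblocked, $e$ then transmits in every work slot until $Q_e\le D/20$, which takes at least $0.15D$ transmissions. Each raises $U_e$ by at least $1/2$. The other slots lower it by at most $4$ per frame. So $U_e$ exceeds $D/20$, a contradiction.
\end{proof}

\section{Proofs of the Main Results}\label{app:proof}

\begin{lem}\label{lem:follow}
As long as all rounds are regular, GECS follows the schedule prescribed in Appendices~\ref{app:circuit} and~\ref{app:control}, with $z_\theta$ served in slot $\theta$.
\end{lem}

\begin{proof}
We use induction on the slot, so Lemma~\ref{lem:est} is available. By parts (i)--(iv), all links other than the buckets, the probe and $e$ have queues of at least one. Their keys have therefore changed as prescribed. In particular, a core cell of residue $p$ has count $Kf+i$ in slot $(i,p)$. So the timers for slot $\theta$ are among the prescribed links and have key $f+\theta/F$.

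The prescribed links are pairwise non-adjacent by construction. By Lemma~\ref{lem:greedy}, it remains to show that every other link is blocked. A tie between the probe and the sensor is resolved by the order of the scan, and both outcomes are allowed.

A closed link is blocked by its timer. Before slot $F-1$, an unserved pause link is blocked by the served pause link or by a core cell. Appendix~\ref{app:circuit} deals with the latches, the probe, $x_1$, $x_2$ and the end of the frame. An unserved guard is blocked in a work slot by its buffer, and so is $e$, by (v). In a served cell or guard, the served links block the others.

An unserved bucket that is filling or draining is blocked in a work slot by its guard, by (iv). An idle bucket has a shorter queue than each of its neighbors, by (i)--(iv), so any served neighbor blocks it. In a spare slot, an unserved mobile cell is blocked by its own guard.

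It remains to consider an unserved cell in a rotation slot $(i,p)$. Let $Y$ be the largest module containing it in which no cell is served, and let $q$ be its level. Some core cell is served, so $q\ge1$. If $Y$ is protected, its guard blocks all of $Y$, by (iv).

Suppose that $Y$ is unprotected. Its parent contains a served cell. Hence the modules above $Y$ match $p_1,\dots,p_{q-1}$, and none of them causes an omission in this slot. By (P), $Y$ does not rise. If its number were $p_q$ modulo $3$, we could descend through central modules to a served cell of $Y$. So it is one of the two neighboring positions in the row that has number $p_q$ modulo $3$.

If this neighbor is missing, then $Y$ is an end module and the slot is vacant. The queues in $Y$ are at most $3u+1$, by (i) and (ii). A draining bucket is served and blocks $Y$, by (iii).

Otherwise let $Y'$ be this neighbor. Descending from $Y'$ through central modules, we reach a cell of residue $p$. By (P) it is served. Let $k$ be its count and $\zeta$ its total shift. Consider any cell of $Y$, with residue $p'\ne p$. By (P), and because the lags and shifts inside $Y$ are nonnegative, its total shift is at least $\zeta-1/(2F)$. For the same reason its count is at least $k$, and at least $k+1$ if $p'$ precedes $p$. Its smallest key is therefore at least
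\[
\zeta-\frac1{2F}+\kappa(k,p)+\frac1F>\zeta+\kappa(k,p).
\]
So the served pair of $Y'$ blocks all of $Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N=|\psi|+2$. The formula can be evaluated in polynomial space, and hence by a sequential circuit of polynomial size. Run this circuit alongside the control program, and let it set the flag if it finds that $\psi$ is true. The network and its initial state can be built in polynomial time, and $N\le n\le N^{1/c}$ for a constant $c>0$. Appendix~\ref{app:load} gives \eqref{eq:load}.

Since $6FD\,\xi\lambda\le E$, every round is regular. Lemmas~\ref{lem:est} and~\ref{lem:follow} thus apply at all times. No depth is negative, and $z_0$ has depth at most one. Therefore
\begin{equation}\label{eq:D}
D\le\max_lQ_l(t)\le2D,\qquad U_e(t)\le D/2 .
\end{equation}
If $\psi$ is false, then $D=D_0$ forever, and (a) holds with $C=2D_0$. If $\psi$ is true, the flag is eventually set, and $D$ then grows by one per round until it stays at $D_1\ge20\cdot2^N$. Now (b) follows from \eqref{eq:D} and Lemma~\ref{lem:est}(v).

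The link $e$ is never used as a blocker. Deleting it changes no other service, and the proof of \eqref{eq:load} still applies. This gives the statements for GMS.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pspace}]
Deciding the truth of a quantified Boolean formula is PSPACE-complete \cite{SM}, so Theorem~\ref{thm:main} gives both hardness claims. To distinguish (a) from (b) in polynomial space, simulate the network with ties broken by link index. While all queues are at most $C$, a state has polynomially many bits. Stop when a queue exceeds $C$, or when the number of slots exceeds the number of such states.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bern}]
Use the same network with the flag set from the start. Each round begins at a stopping time. By Hoeffding's inequality and a union bound over intervals, the conditional probability that a round with parameter $D\ge F^{10}$ is not regular is at most
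\[
2(6FD)^2\exp\!\Big(-\frac{2E^2}{6FD}\Big)=72F^2D^2\exp\!\Big(-\frac{D}{3F^9}\Big)\le\exp\!\Big(-\frac{D}{4F^9}\Big),
\]
for large $m$. Each value $D_0\le D<D_1$ is used for one round, and these probabilities sum to at most $1/4$. The next $\lceil\exp(D_1/(5F^9))\rceil$ rounds contribute at most another $1/4$.

With probability at least $1/2$, all these rounds are regular. Then \eqref{eq:D} gives backlog at least $2^N$ for at least $\exp(2^N/F^9)$ consecutive slots. Since $n$ is polynomial in $N$, the theorem follows for large $N$ and a suitable $c$. As before, deleting $e$ gives the statement for GMS.
\end{proof}

\end{document}
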